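# Taking Turns to Transfer Information

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how long $n$ agents need to learn the ring in the Bala-Goyal game. If they revise one at a time, best response forms the ring in $O(n^3)$ rounds, and agents who observe only their own payoffs also succeed in polynomial time. In Bala and Goyal's own process, each agent revises in each round with a fixed probability $p$. Our main result is that, for every $p\in(0,1)$, this process needs expected time at least of order $\exp(n^{\alpha})$, with $\alpha=\alpha(p)>0$, from every network other than a ring.

## 1 Introduction

A learning rule can explain a social arrangement only if it produces that arrangement in the time available. For a large group, almost sure convergence is weak evidence of this, since a blind search through all arrangements also succeeds eventually.

Huttegger and Skyrms [5] ask which minimal learning abilities lead to the efficient ring in the information transfer game of Bala and Goyal [2]. They set reinforcement learning aside because it is too slow even if it converges. They find that fictitious play does well with three agents, and suggest that having a model of the other players may make the difference. In this paper we apply their test of speed to large groups.

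The basic positive result for the game is due to Bala and Goyal. They prove that best response with inertia reaches a ring almost surely, and they describe convergence as rapid on the evidence of simulations with small groups. Later work treats sequential local changes [3] and the payoff-based rule called probe and adjust [6]. For general weakly acyclic games, see [7]. As far as we know, this literature gives neither a polynomial upper bound nor a superpolynomial lower bound on the time to form the ring. The exponential lower bounds of Hart and Mansour [4] concern worst cases over families of games, and do not apply to one fixed game.

We prove both kinds of bound, and they are separated by timing. Fully informed best responders take superpolynomial time at every fixed level of inertia. Agents with no model of the others take polynomial time if they seldom move together. Section 2 describes the game and section 3 gives the upper bounds. The lower bound is stated in section 4 and proved in sections 4 to 6. Section 7 discusses what remains open.

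## 2 The Bala-Goyal Game

There are $n\ge3$ agents, each holding an item of information worth 1. Each chooses a set of others to visit, at a cost $c\in(0,1)$ per visit. These choices form a directed network $G$, with a link $i\to j$ when $i$ is a *visitor* of $j$. An agent's payoff is the number of others she can reach along directed paths, less the cost of her visits. A *ring* is a directed cycle through all agents, with no other links. Rings are the only strict Nash equilibria, and they are efficient [2].

A *source* of a network is a strongly connected component that no link enters. An *option* of agent $i$ is a source of the network $G-i$ obtained by deleting her. We call $j$ a *child* of $i$ if $i$ is the only visitor of $j$.

**Lemma 1**

*(a) The best responses of $i$ are the sets consisting of exactly one member of each of her options.*

*(b) If $C$ is an option of $i$, all visitors of its members lie in $C\cup\{i\}$, so each member has at most $|C|$ visitors. If $|C|\ge2$, each member lies on a cycle inside $C$.*

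*(c) An option of $i$ in which she visits nobody is a source of $G$. A source of $G$ is an option of every agent outside it.*

*(d) If $j$ is a child of $i$, then $\{j\}$ is an option of $i$.*

*Proof.* Since $c<1$, a best response reaches everyone. A set of visits does so if and only if it meets every source of $G-i$. This gives (a). The rest follows from the definitions. ■

To *revise* will mean to adopt a uniformly chosen best response. A revising agent thus picks one member uniformly and independently from each option. She never abandons a child. We write $\tau$ for the first time at which the network is a ring.

## 3 Taking Turns

Suppose first that in each round one uniformly chosen agent revises, while the others repeat their visits.

**Theorem 1** *If agents revise one at a time, then $\mathbb E[\tau]\le 6n^3$ from every initial network.*

*Proof.* An agent who revises reaches everyone. She continues to do so after another agent revises, because she still reaches that agent. So after an expected time of at most $n(1+\log n)$ the network is strongly connected, and it stays so. From then on each agent's links meet all her options, so the number of links never increases.

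Suppose there are $n+k$ links. If $k=0$ we have a ring, so let $k\geq1$. Call a link *redundant* if the network remains strongly connected without it. When its owner revises, $k$ decreases. A spanning out-tree and in-tree with a common root have at most $2n-2$ links together. Hence for $k>n-2$ there is always a redundant link, and these values of $k$ take expected time at most $n^3$ in total.

We claim that if no link is redundant, the next round produces a redundant link with probability at least $k/n^2$. Take a spanning out-tree with root $\rho$ and $\lambda$ leaves. A leaf $w$ has just one option, namely the agents who reach $\rho$ without passing through $w$. So she has just one link. We find $k$ pairs, each consisting of a leaf $w$ and a link $x\to v$, such that $x$ is a proper ancestor of $w$, the link is not on the tree path to $w$, and $v$ is in the option of $w$.

First, $k+1-\lambda$ links $x\to v$ outside the tree start at non-leaves. For each, choose a leaf $w$ below $x$. As the link is not redundant, every path from $x$ to $\rho$ uses it, and therefore so does every path from $w$ to $\rho$. A shortest path from $v$ to $\rho$ does not use it, and so avoids $w$.

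Second, let $x$ have tree successors $v_1,\dots,v_d$, and choose leaves $w_a$ in their subtrees. Number them so that $w_1$ has the shortest path to $\rho$. Then $v_1$ reaches $\rho$ while avoiding $w_2,\dots,w_d$, and we pair each of these leaves with $x\to v_1$. Over all $x$ this gives $\lambda-1$ further pairs.

No two pairs have the same $w$ and $v$, since the higher of the two links would be redundant. If $w$ revises and picks $v$, the link $x\to v$ becomes redundant. Each of these $k$ events has probability at least $1/n^2$, which proves the claim.

Only an agent who visits someone with two or more visitors can change the network. There are at most $2k$ such agents, and the owner of a redundant link is among them. With probability at least $1/(2k)$ she is the first of them to revise, and the expected wait for the first is at most $n$. So each $k\le n-2$ takes expected time at most $2k(n^2/k+n)\le4n^2$. Adding the three contributions proves the theorem. ■

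A revision can be carried out without observing anyone. Say that an agent *prunes* if she visits everybody for one round and then goes through the others in random order. She drops each visit for one round, and restores it if dropping it lowered her payoff. This takes $n$ rounds. If the others stand still, she keeps exactly the last member of each option, and so she has revised. As in [7], rare experimentation can replace a schedule of turns.

**Corollary 1**

*(a) If in each round each agent revises independently with probability $0<p\le n^{-4}/48$, then $\mathbb E[\tau]=O(n^2/p)$.*

*(b) Suppose that in each round each agent who is not pruning starts to prune with probability $n^{-5}/48$, and otherwise repeats her visits. Then a ring forms in expected time $O(n^7)$.*

*Proof.* In either case a given revision overlaps with another with probability at most $n^{-3}/48$. By Theorem 1 and Markov's inequality, a run of $12n^3$ revisions is free of overlaps and yields a ring with probability at least $1/2-1/4$. The mean time between revisions is $O(1/(np))$ in (a) and $O(n^4)$ in (b). After a failure we start again. In (b) we first wait an expected $O(n)$ rounds until nobody is pruning. ■

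## 4 Best Response with Inertia

We now turn to the process of Bala and Goyal. Fix $p\in(0,1)$. In round $t$, which leads from $G_t$ to $G_{t+1}$, each agent independently revises against $G_t$ with probability $p$, and otherwise repeats her visits. This is fictitious play with inertia and a memory of one round.

We also consider *trembles*: in each round each agent independently, with probability $\epsilon>0$, chooses a uniformly random set of visits instead. For fixed $n$, the convergence theorem of [2] implies that the long-run frequency of rings tends to 1 as $\epsilon\to0$.

**Theorem 2** *For every $p\in(0,1)$ there are $\alpha,\kappa>0$ such that the following hold for all large $n$ and all $c\in(0,1)$.*

*(a) From every network other than a ring, $\mathbb P(\tau>\exp(n^\alpha))\ge\kappa$.*

*(b) If at least $\sqrt n$ agents initially have no child, as in the empty network, the complete network or a star, then $\mathbb P(\tau>\exp(n^\alpha))\ge1-\exp(-n^\alpha)$.*

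*(c) With trembles, the long-run frequency of rings is at most $\exp(-n^\alpha)/\epsilon$.*

Part (a) applies even to a ring with one superfluous link. The revision protocol is known to affect which states are selected in other models [1]. Here it leaves the selected states unchanged but makes them inaccessible.

The idea is as follows. Near a ring, a defect is an agent without a child. When she revises, she typically visits somebody else's child $j$. If one of the two visitors then revises before the other, the defect merely moves. If they revise together, both abandon $j$, and there are two defects. So scarce defects multiply. The proof must show that this happens whatever the shape of the network, although a defect may have small options that steer it towards a repair.

Throughout, $n$ is large in terms of $p$. Put

$$r=2+\lceil4/p^2\rceil,\quad \gamma=7^{-r}/6000,\quad m=\lfloor n^\gamma\rfloor,\quad M=m^{60},\quad h=M^{10},$$

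$$K_k=h^{7^{r-k}}\quad(0\le k\le r),\qquad K=K_0\le n^{1/10}.$$

Let $\ell$ be the largest integer with $(1-p)^\ell\ge n^{-1/2}$.

An agent is *public* if she lies in a source of $G$ with at most $2K$ members. An option containing a public agent lies inside that source, and is also called public. Any other option is *private* if it has at most $K$ members, and *wide* otherwise. Options of different agents are counted separately. By Lemma 1(c), the owner of a private option visits at least one of its members. We call any such member an *entrance* of the option.

**Lemma 2** *No agent is an entrance of two private options.*

*Proof.* The options of one agent are disjoint. Suppose $j$ is an entrance of options $C,C'$ of distinct agents $i,i'$. Then $i'\in C$ and $i\in C'$ by Lemma 1(b). So $C\cup C'$ is a source of $G$ with at most $2K$ members, and $j$ is public, a contradiction. ■

An agent is *loose* if she has no private option, and *mobile* if she is loose or has a wide option. She is *settled* if she has a non-public child. Loose agents are unsettled. Let $N(G)$ be the number of unsettled agents. If $i$ has $c_i$ non-public children, then counting these children gives

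$$N(G)=\#\{j: j\text{ is public or does not have exactly one visitor}\}+\sum_i(c_i-1)^+. \tag{1}$$

Call $G$ *calm* if $N(G)\le M$. A ring has $N=0$ and no mobile agents.

For each settled $i$, fix a non-public child $s(i)$. The map $s$ is injective, so it splits the agents into $N(G)$ paths and some cycles. Each $s$-cycle is a source, and hence has more than $2K$ members. An option with at least two members that contains $s(i)$ also contains $i$. Such an option is therefore a union of initial segments of $s$-paths, or a single $s$-cycle.

Finally, a *draw* is a choice made by a revising agent from a non-public option with at least two members.

**Lemma 3** *Given any $G_t$, the following all hold with probability at least $1-e^{-m^2}$.*

*(F1) Each public agent of $G_t$ has more than $K$ visitors in each of $G_{t+1},\dots,G_{t+\ell+1}$.*

*(F2) For $y\in\{K_1,\dots,K_r\}$, each agent with more than $y^2$ visitors in $G_t$ has more than $y$ in $G_{t+1}$.*

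*(F3) Whenever at least $M$ of $s(j),\dots,s^h(j)$ visit an agent $o$ in $G_t$, one of these visitors does not revise in rounds $t,\dots,t+r$.*

*(F4) If $G_t$ and $G_{t+1}$ are calm, at most $5M$ draws are made in round $t$.*

*Proof.* For (F1), each agent outside the source independently revises, picks the given agent and then waits $\ell$ rounds with probability at least $pn^{-1/2}/(2K)$. The expected number who do so is at least $pn^{2/5}/4$. Chernoff and union bounds give (F1), and also (F2). The failure probability of (F3) is at most $n^2\exp(-M(1-p)^{r+1})$.

For (F4), an entrance of a private option with two or more members has two or more visitors. By Lemma 2 and (1), there are at most $M$ such options. Now suppose there are more than $4M$ draws from wide options. Each of the first $4M$ hits a new agent with exactly one visitor with conditional probability at least $1-5M/K$. That agent keeps her old visitor and gains another. Except with probability $e^{-M/2}$ this happens more than $M$ times, and then $G_{t+1}$ is not calm. ■

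## 5 Networks Close to the Ring

We first show that the process is unlikely to enter the calm networks without producing many mobile agents. In a family of sets, call an element *exclusive* if it belongs to just one of them.

**Lemma 4** *Fix $\theta\in(0,1/2]$ and let $u$ be large. Let $X_1,\dots,X_n$ be independent random subsets of $\{1,\dots,n\}$. Suppose that at least $u^4$ indices $i$ satisfy $\mathbb P(j\in X_i)\le1-\theta$ for all $j$. Then, with probability at least $1-e^{-u}$, more than $u$ of the sets have no exclusive element.*

*Proof.* Let $U$ be the set of these indices, and let $D$ count the sets without an exclusive element. As in (1), $D$ equals the number of elements not covered exactly once, plus the number of exclusive elements beyond the first in each set. Thus $D\le u$ forces $|X_i|\le u+1$ for all $i$. We may therefore replace each larger set by the empty set.

Condition on the sets with indices outside $U$, and let $W$ consist of the elements they do not cover. An element of $W$ is covered an odd number of times with probability $\frac12(1-\prod_i(1-2a_i))$, where each $a_i\le1-\theta$. This is at most $1-\theta$, so $\mathbb E[D]\ge\theta|W|$. Also $D\ge|U|-|W|$. Hence $\mathbb E[D]\ge\theta|U|/2$.

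Changing one set changes $D$ by at most $2u+3$. The bounded differences inequality [8] gives

$$\mathbb P(D\le u)\le\exp\left(-\frac{2(\theta|U|/4)^2}{|U|(2u+3)^2}\right)\le e^{-u}.\qquad ■$$

**Lemma 5**

*(a) If $G_0$ is not calm, then $N(G_1)>m^{13}$ with probability at least $1-e^{-m}$.*

*(b) If $N(G_0)>m^{13}$ and $G_0$ has fewer than $m^2$ mobile agents, then $G_1$ has at least $m^2$ loose agents with probability at least $1-e^{-m}$.*

*(c) If $G_0$ is not a ring and has no mobile agent, then $G_1$ has a loose agent with probability at least $p^2/2$.*

*Proof.* (a) An unsettled agent is childless or public, since visitors of public agents are public. If at least $M/2$ agents are public, use (F1) and (1). Otherwise at least $M/2$ are childless. A childless agent acquires a given new link with probability at most $p$, and retains a given old one with probability at most $1-p/2$. Apply Lemma 4, with $u=m^{13}$, to the sets of visits in $G_1$.

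(b) Call an agent *simple* if she has exactly one non-public option and it is private. There are at most $n$ private options by Lemma 2, so all but at most $2m^2$ agents are simple. Let each simple agent pick from that option in advance, whether or not she revises. Let $X_i$ consist of her pick, and put $X_i=\emptyset$ for the other agents.

An unsettled simple agent has at least two possible picks, so Lemma 4 applies with $u=m^3$. It yields at least $m^3/4$ disjoint pairs of simple agents, the two in each pair having the same pick. By a Chernoff bound, both agents revise in at least $m^2$ of these pairs. By (F1), a private option of either agent in $G_1$ must then have their common pick as its entrance. By Lemma 2, one of the two is loose. The failure probabilities sum to less than $e^{-m}$.

(c) Now everyone is simple. There are $n$ private options, so everyone is an entrance and nobody is public. A proper source would be a wide option, so $G_0$ is strongly connected. As it is not a ring, (1) shows that someone is unsettled. Given the other picks, at most one of her picks makes all $n$ distinct. So with probability at least $p^2/2$, two agents have the same pick and both revise. Conclude as in (b). ■

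A loose agent makes no draws while all her options are public. We must show that this cannot go on for long. Call a network *quiet* if it is calm, has a public agent, and has no wide option.

**Lemma 6** *From any $G_0$, the probability that $G_0,\dots,G_{M^2}$ are all quiet is at most $e^{-M}$.*

*Proof.* We argue up to the first network that is not quiet. Until then every option has at most $K$ members. Call an agent *deep* if she ends a path of $K+1$ distinct agents in which each is the only visitor of the next. An option with two or more members that contained her would contain this path. So she lies in no option other than the singleton owned by her visitor, and she keeps this visitor and gains no other.

By induction, an agent beyond position $K(t+1)$ on an $s$-path of $G_0$ is deep in $G_t$. There are no $s$-cycles, since one would be a wide option of a public agent. Hence all but at most $M(K(M^2+1)+1)\le n^{1/5}$ agents stay deep and keep their original deep child throughout. Call these agents *remote*.

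Consider an agent $o$ in a public source $H$ at time $t$. An agent outside $H$ *lingers* if she revises in round $t$, picks $o$, and does not revise in the next $L$ rounds. This has probability $\pi=p(1-p)^L/|H|$. Choose $L=O(\log n)$ so that $1-p<n\pi\le1$. Call the trial a success if three things happen:

- exactly two agents linger, and both are remote;
- every member of $H$ revises during those $L$ rounds;
- exactly one of the two lingerers revises in the following round.

The second condition fails with probability at most $|H|^2/(pn)=o(1)$. So success has probability bounded below in terms of $p$.

While $o$ has two deep visitors she lies in no option, by Lemma 1(b). Every visitor who revises therefore drops her, and nobody adds her. After a success she is an additional child of a remote agent. She is then deep and non-public, and she remains that agent's child. Each success thus contributes permanently to the sum in (1), so there can be at most $M$ successes. But $M^2$ rounds contain at least $M^{3/2}$ consecutive trials, and a Chernoff bound completes the proof. ■

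## 6 The Multiplication of Defects

The next result says that the calm networks repel the process. We use the generating function method for branching processes with several types. Put $\eta=\min\{p^2/8,\;p/(r-2)\}$.

**Theorem 3** *Let $G_0$ be calm, with $b\ge1$ mobile agents. The probability of reaching a network that is not calm, without passing through a ring, is at least $\eta/2$. If $b\ge m^2$, it is at least $1-3e^{-m}$.*

*Proof.* Let $\sigma$ be the first time $t$ at which $G_t$ is not calm, or the history up to $G_t$ contradicts an instance of (F1)–(F4). For $t<\sigma$ we maintain a family of *groups*, which is empty at time 0.

*Step 1: the groups.* There are two kinds. A *team* has a *leader*, a possibly empty set of *targets* whom she visits, and for each target a second visitor, its *rival*. The leader and the rivals are its *members*. A *candidate* has one target with at least two visitors. One of these visitors is its rival and only member. No agent serves twice as a member or twice as a target.

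A team without targets is *dormant*. Every other team has an *age* in $\{1,\dots,r-1\}$, and candidates have age 1. Targets have the age of their group. Each target $j$ has a *strand* $v_1,\dots,v_h$, which does not contain its rival, such that $v_1$ is a child of $j$ and $v_{a+1}$ is a child of $v_a$.

An *$x$-walk* is a directed walk with at most $x$ links, each ending at an agent with at most $x$ visitors. We maintain three properties.

(I1) Each link of a leader ends at one of her targets or at an agent with more than $K$ visitors.

(I2) Each link of a rival ends at her target, at an agent with more than $K$ visitors, or at an agent visited from her target's strand.

(I3) No target of age $k$ lies on a closed $K_k$-walk of positive length. No agent is reached by $K_k$-walks from more than $2^k-1$ targets of age $k$.

Let $C$ be a private option of a member. Then a target of her group is an entrance of $C$. For a leader this follows from (I1). For a rival it follows from (I2): if an entrance is visited from the strand, then Lemma 1(b), applied backwards along the strand, puts the target in $C$.

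The target has two visitors, so $|C|\ge2$. If its age is $k$, Lemma 1(b) and (I3) give $|C|>K_k$. In particular all members are unsettled. So there are at most $M$ groups, and a network with a group is not a ring. Moreover, a team has one more member than it has targets. By Lemma 2, *every team has a loose member*.

*Step 2: succession.* In round $t$ we form a provisional new family.

- A team in which no member revises continues. If it has an age, this increases by one. All other groups are dissolved.
- Each revising member, and each revising loose non-member, leads a new team. Its targets are the outcomes of her draws. If she is loose, the team is dormant or has age 1. Otherwise its age is one more than that of her old group.
- Each other mobile non-member who revises creates a candidate. Its target is the outcome of her first draw from a wide option.

Teams of age $r$ are discarded. By Step 1, a new target of age $k$ comes from an option with more than $K_{k-1}$ members. Rivals and strands are assigned in Step 4.

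Give a dormant team weight $1/2$, a candidate weight $1-p/4$, and a team of age $k$ weight

$$a_k=\frac12+\frac{k-2}{2(r-2)}.$$

All weights lie in $[1/4,1]$, and $a_r=1$. Let $Z_t$ be the product of the weights at time $t$, and let $Z_tR_t$ be the product for the provisional family. Given the past, $R_t$ depends only on who revises. It is a product of independent factors, one for each group and one for each mobile non-member.

In a team of age $k$, choose a loose member and one other member. Put $a=a_{k+1}\ge1/2$. The resulting weight is at most $a$ if the loose member does not revise. It is at most $1/2$ if she revises and the other does not, and at most $a/2$ if both do. Its mean is therefore at most

$$(1-p)a+\frac{p(1-p)}2+\frac{p^2a}2\le a-\frac{p^2}4\le a_k\Big(1-\frac{p^2}8\Big).$$

The gain comes from the two members revising together.

A candidate's resulting weight has mean at most $1-p/2\le(1-p/4)^2$. The factor of a mobile non-member has mean at most $1-p^2/4$. The factor of a dormant team has mean $1-p/(r-2)$ if its leader has a wide option, and equals 1 otherwise. Put $b_0=b$. For $t\ge1$ let $b_t$ be 1 if $G_t$ has a wide option, and 0 otherwise. Then

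$$\mathbb E[R_t\mid\text{past}]\le(1-\eta)^{b_t}. \tag{2}$$

*Step 3: regular draws.* Reveal who revises in round $t$. If there are more than $5M$ draws then $\sigma=t+1$, so assume otherwise. Reveal the draws in a fixed order. A draw from $C$ is *long* if $|C|>h^6$. Its *scale* is the largest $y\in\{K_1,\dots,K_r\}$ with $y^6<|C|$.

An agent is *special* at scale $y$ if any of the following holds in $G_t$:

- she is public;
- she does not have exactly one visitor and exactly one child;
- she makes a draw in this round;
- she lies on a strand;
- she visits someone with between 2 and $y^2$ visitors.

By (1) there are at most $7M+Mh+My^2\le2My^2$ special agents. A non-special agent $v$ is settled. If $t+1<\sigma$, then by (F1) and (F2) all her links in $G_{t+1}$, apart from $v\to s(v)$, end at agents with more than $y$ visitors.

A long draw of scale $y$ with outcome $j$ is *regular* if the following hold, and *irregular* otherwise.

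(i) The agents $s^{-1}(j),j,s(j),\dots,s^y(j)$ exist and are not special.

(ii) No earlier draw of this round has an outcome $s^a(j)$ with $|a|\le y$.

(iii) Each $o\ne j$ visited by $s^{-1}(j)$ in $G_t$ is visited by at least $M$ of $s(j),\dots,s^h(j)$.

Since $s$ is injective, at most $3My^3$ outcomes violate (i), and at most $5M(2y+1)$ violate (ii).

Now count the outcomes that satisfy (i) but violate (iii). The agent $o$ has two or more visitors, so there are at most $M$ choices for her. Fix $o$ and a block of at most $h$ consecutive agents along $s$, and let $j$ be the first offending outcome in the block. Every other offending outcome in it, except possibly $s(j)$, has its predecessor among the fewer than $M$ visitors of $o$ in $s(j),\dots,s^h(j)$. So the block has at most $M+1$ offending outcomes. The option $C$ is covered by at most $|C|/h+M$ blocks. A long draw is therefore irregular with conditional probability at most

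$$\frac{3My^3+5M(2y+1)+2M^3}{y^6}+\frac{2M^2}{h}\le3M^{-8}. \tag{3}$$

*Step 4: restoring the properties.* Suppose $t+1<\sigma$. We delete some provisional groups. First delete each new group with a target that comes from an irregular draw. Give each remaining new target $j$ the rival $s^{-1}(j)$ and the strand $s(j),\dots,s^h(j)$. By (i) and (ii), no member or target is used twice, and all strands are disjoint. The rival is not on the strand, since $s$-cycles have more than $2K$ members.

Next, delete any group with a strand that contains the outcome of an irregular draw. We check that all remaining strands are intact. Links to children are always kept, so only new visitors matter.

An option with two or more members, or a source of $G_t$, that meets an old strand contains its target. By (I3) it has more than $K_{r-1}=h^7$ members. As $G_t$ is calm, old strands thus contain no public agents. Any draw that hits one is long, and is irregular by (i).

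New strands contain no public agents, by (i), and come from draws of scale $y\ge h^7$. Suppose an option with two or more members meets such a strand. By strong connectivity it either follows $s$ as far as $s^y(j)$, or contains an agent with more than $y^2$ visitors. In both cases it has more than $y-h>h^6$ members. By (ii), no draw earlier than that of $j$ hits the strand, and any later one that does is irregular.

Also delete each dormant team whose leader has now gone $\ell$ rounds without revising. Call this a *timeout*. A leader's visits are the outcomes of her draws together with picks from public options, so (F1) gives (I1). If a rival revised in the round in which her group was formed, (I2) follows from (F1). If she did not, it follows from (iii) and (F3).

It remains to restore (I3). Fix $0\le k\le r-2$, put $y=K_{k+1}$, and note that $K_k=y^7$. Call a draw *large* if its option has more than $y^6$ members. For a continuing target $j$ of old age $k$, let $B(j)$ be the set of agents reached from $j$ by $y$-walks in $G_{t+1}$ that use no link made by a large draw. For $k=0$ there are no such targets.

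Each such walk can be replaced by a $K_k$-walk in $G_t$ with the same ends. Indeed, by (F1) and (F2), each of its links ends at an agent who in $G_t$ was non-public and had at most $y^2$ visitors. Either the link belongs to $G_t$, or it was drawn from a private option $C$ with $|C|\le y^6$. In the second case, replace it by a path of at most $|C|$ links through an entrance of $C$. By (I3) at time $t$, none of these walks returns to $j$, and each agent lies in at most $2^k-1$ of the sets $B(j)$.

Delete the team of $j$ if $B(j)$ contains the author of an irregular draw.

For a regular large draw with outcome $v$, let $P(v)=\{v,s(v),\dots,s^y(v)\}$. These sets are disjoint by (ii), and contain no old target by (i). By Step 3, a $y$-walk from $v$ in $G_{t+1}$ follows $s$ inside $P(v)$, so it does not return to $v$. A $y$-walk from a surviving old target $j$ either uses no large draw, or enters some $P(v)$ from the author of that draw, who lies in $B(j)$, and stays there. So it does not return to $j$.

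An agent is thus reached from at most $2^k-1$ old targets through the sets $B(j)$. She lies in at most one $P(v)$, which is entered from at most $2^k-1$ old targets and begins at no more than one new target. The total is at most $2^{k+1}-1$, and (I3) holds.

Altogether, each irregular draw causes at most $2+\sum_{k\le r-2}(2^k-1)\le2^r$ deletions.

*Step 5: conclusion.* Let $T=M^4$, and let $\Delta$ count the deletions made at times $t\le T$ with $t<\sigma$. By (3), the probability of $q$ or more irregular draws in these rounds is at most $(15M^{-3})^q$.

At most $MT$ dormant teams are formed. For $q$ specified teams in their chronological list to time out, $q\ell$ distinct revision decisions must be negative, each identified before it is made. So $q$ or more timeouts have probability at most $(MT(1-p)^\ell)^q$, and $MT(1-p)^\ell=o(1)$. Hence

$$\mathbb P(\Delta>0)=o(1),\qquad \mathbb P\big(\Delta>(2^r+1)m\big)\le e^{-m}.$$

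By (2), the process $Y_t=\prod_{u<t}R_u(1-\eta)^{-b_u}$, stopped at $\sigma$, is a nonnegative supermartingale. Thus $\mathbb P(\sup_tY_t\ge z)\le1/z$. Each deletion multiplies the weight by at most 4, so for $t\le T$ with $t<\sigma$,

$$4^{-M}\le Z_t\le4^{\Delta}\,Y_t\,(1-\eta)^{b_0+\dots+b_{t-1}}. \tag{4}$$

With probability at least $\eta-o(1)$ we have $\Delta=0$ and $\sup_tY_t<1/(1-\eta)$. If $b\ge m^2$, use instead the event that $\Delta\le(2^r+1)m$ and $\sup_tY_t<e^m$, which has probability at least $1-2e^{-m}$. On the respective event, (4) gives $Z_t<1$ for $t\ge1$. So there is a group, and $G_t$ is not a ring.

By Lemmas 3 and 6, we may also assume, at a cost in probability of less than $e^{-m}$, that (F1)–(F4) hold for all rounds before $T$ and that no $M^2+1$ consecutive networks up to time $T$ are quiet.

Suppose that $\sigma>T$. If neither $G_{t-1}$ nor $G_t$ has a wide option, there is no candidate at time $t$. So there is a team, and all options of its loose member are public. Hence $G_t$ is quiet. It follows that $b_1+\dots+b_{T-1}\ge M^2/2$, which contradicts (4). Therefore $\sigma\le T$, and $G_\sigma$ is not calm. ■

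*Proof of Theorem 2.* Start from a network that is not calm. By Lemma 5(a) and (b), except with probability $2e^{-m}$, the process avoids the rings and within two rounds reaches a network that is either not calm or has at least $m^2$ mobile agents. By Theorem 3,

$$\mathbb P(\text{a ring occurs before the next network that is not calm})\le5e^{-m}. \tag{5}$$

Summing over the last time before $\tau$ at which the network is not calm gives $\mathbb P(\tau\le t)\le5te^{-m}$. Since $M<\sqrt n$, this proves (b) with $\alpha=\gamma/2$.

From a calm network other than a ring, Lemma 5(c) and Theorem 3 lead to a network that is not calm with probability at least $p^2\eta/4$. This proves (a) with $\kappa=p^2\eta/8$.

For (c), consider a round in which someone trembles, and condition on all choices except that of the first trembler. Each other agent then independently has a number of visitors different from one with probability at least $1/2$. So the new network is calm with probability at most $e^{-m}$.

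Divide time into excursions between networks that are not calm. Coupling with the original process until the first tremble, (5) shows that an excursion contains a ring with probability at most $6e^{-m}$. From any network, the excursion ends in the next round with probability at least $\epsilon/2$. Its expected number of rings is therefore at most $12e^{-m}/\epsilon$. Every excursion lasts at least one round, and (c) follows. ■

## 7 Other Learning Rules: An Outlook

For large groups, a model of the other players is neither necessary nor sufficient for learning the ring in polynomial time. Agents who prune have no such model, and they succeed. Agents who see the whole network and respond optimally to it fail, if a fixed fraction of them respond at once. Theorem 2(c) adds that the prediction of stochastic stability, for the trembles considered here, requires error rates smaller than any inverse power of $n$.

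Our bounds are asymptotic, and we do not claim that they are sharp. The exponent $\alpha$ supplied by the proof is very small. Balancing the creation of defects against their repair suggests a time exponential in $pn$, and hence a transition near $p=(\log n)/n$. This is a conjecture. We have proved polynomial time for $p$ of order $n^{-4}$ and superpolynomial time for fixed $p$.

Fictitious play with unbounded memory is not covered by Theorem 2. Its agents all update in every round, but their beliefs change slowly, so their actual switches may seldom coincide. Whether this gives them the benefit of taking turns remains open.

## References

[1] C. Alós-Ferrer and N. Netzer. The Logit-Response Dynamics. *Games and Economic Behavior*, 68:413–427, 2010.

[2] V. Bala and S. Goyal. A Noncooperative Model of Network Formation. *Econometrica*, 68:1181–1229, 2000.

[3] J. Derks, J. Kuipers, M. Tennekes, and F. Thuijsman. Local Dynamics in Network Formation. Working Paper, Maastricht University, 2008.

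[4] S. Hart and Y. Mansour. How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures. *Games and Economic Behavior*, 69:107–126, 2010.

[5] S. M. Huttegger and B. Skyrms. Learning to Transfer Information. Manuscript.

[6] S. M. Huttegger, B. Skyrms, and K. J. S. Zollman. Probe and Adjust in Information Transfer Games. *Erkenntnis*, 79:835–853, 2014.

[7] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma. Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games. *SIAM Journal on Control and Optimization*, 48:373–396, 2009.

[8] C. McDiarmid. On the Method of Bounded Differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, Cambridge, 1989.
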